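\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{CC}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{conv}

\begin{document}

\title{Finite Formula for Preimages of Relaxed One-Sided Lipschitz Mappings:
Sharp Bounds Independent of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preimages of an upper semicontinuous relaxed one-sided Lipschitz mapping with
constant $\ell<0$ are known to be intersections of explicit unions of balls,
one union for each point of the space. We ask how many points are needed to
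recover a preimage up to an error $\eps$. If the images of the solutions have
at most $m$ extreme points and diameter at most $D$, then
$(m+1)^{100D^2/(\ell\eps)^2}$ points suffice in every dimension. For
arbitrary images of Gaussian mean width at most $W$, the bound is
$\exp(KW^2/(\ell\eps)^2)$ with an absolute constant $K$. The same bounds hold
for the covering numbers of the preimage. The exponents are optimal up to
absolute factors, in the first bound for every $m\ge6$. We also show that the
mean width of a preimage in $\R^d$ exceeds $W/|\ell|$ at most by a factor of
order $\log d$, and that this order is attained.
\end{abstract}

\noindent\textbf{Keywords:} relaxed one-sided Lipschitz property, preimages,
finite intersections, extreme points, covering numbers, mean width\\
\noindent\textbf{MSC codes:} 49J53, 47H04, 41A46, 52A23

\section{Introduction}

The {\em relaxed one-sided Lipschitz property} goes back to Donchev
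\cite{D96}, who used it in the stability theory of differential inclusions.
With a negative constant $\ell$, it acts as a set-valued substitute for strong
dissipativity. It makes the inclusion $\bar y\in F(x)$ solvable and stable,
but it allows the solution set $F^{-1}(\bar y)$ to be large and nonconvex.

For upper semicontinuous mappings with convex compact images, solvability is
proved in \cite{D02,D04}, and individual solutions are localized in
\cite{BR10,BR15}. Rieger and Weth \cite[Theorem~14]{RW} compare the size of
the whole preimage with the size of the images of its points:
\begin{equation}\label{diam}
\diam F^{-1}(\bar y)\le\frac1{|\ell|}\sup_{a\in F^{-1}(\bar y)}\diam F(a).
\end{equation}
Eberhard, Mordukhovich and Rieger \cite{EMR} represent the preimage as
$\bigcap_{x\in\R^d}G_F(x,\bar y)$, where $G_F(x,\bar y)$ is a union of balls
indexed by $F(x)$. They also show that only certain extreme points of $F(x)$
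are needed in this union.

We study the corresponding question for the intersection: {\em how many
points $x$ are needed to obtain the preimage up to an error $\eps$?} We are
not aware of earlier work on this question. A grid requires a number of points
that is exponential in $d$. Moreover, $G_F(x,\bar y)$ contains a
$d$-dimensional ball even if $F(x)$ is a segment, so it is not evident that
simple images are of any help.

We prove that the number of points is bounded {\em independently of the
dimension}. As in \eqref{diam}, only the images $F(a)$ of solutions $a$ enter
the bound, either through their diameter and number of extreme points or
through their mean width. No modulus of continuity is involved. The exponent
in the bound is quadratic in $1/\eps$, and this cannot be improved even when
these images have at most six extreme points. As a consequence, we determine
the analogue of \eqref{diam} for the mean width, which holds with an
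unavoidable factor of order $\log d$.

Neither lower bound is visible in the model case $F(x)=f(x)+C$ with a
continuous one-sided Lipschitz function $f$. There the preimage is a
$1/|\ell|$-Lipschitz image of $C$. Its covering numbers are therefore
polynomial in $1/\eps$ if $C$ is a polytope, and its mean width is at most
$1/|\ell|$ times that of $C$ by the Sudakov--Fernique inequality
\cite[Chapter~7]{V}.

The descent argument in our upper bound is modeled on the perceptron theorem
\cite{N} and on the sparse approximation of convex hulls by Maurey and Jones
\cite{P,J}. We combine it with a fixed point argument, which keeps the points
$x$ close to the preimage, and with a theorem of Talagrand \cite{T}. The lower
bound uses a tree that enters fresh coordinates at every step, in the spirit
of the hard instances of convex optimization \cite{NY}, together with the
extension methods of Kirszbraun and Minty \cite{K,M}.

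Section~\ref{prel} collects notation and known results. The finite formula is
derived in Section~\ref{finite}, and its optimality is proved in
Section~\ref{optimal}. Section~\ref{width} treats the mean width, and
Section~\ref{conc} lists the questions that remain open.

\section{Preliminaries}\label{prel}

The space $\R^d$ carries its Euclidean structure. We write $B_r(A)=B(A,r)$
for the set of points at distance at most $r$ from a set or point $A$, and
$\CC(\R^d)$ for the family of nonempty convex compact sets. For a nonempty
compact set $A$, the {\em support function} and the {\em (Gaussian) mean
width} are
\[
\sigma(A,v)=\max_{y\in A}\langle y,v\rangle,\qquad w(A)=\E\,\sigma(A,g),
\]
where $g$ is a standard Gaussian vector. The mean width is translation
invariant and additive under Minkowski sums. Comparison with a two-point
subset gives $\diam A\le\sqrt{2\pi}\,w(A)\le3w(A)$. The {\em covering number}
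$N(A,r)$ is the least number of closed balls of radius $r$ that cover $A$.
The letter $K$ denotes absolute constants, which may change between
occurrences.

\begin{definition}[relaxed one-sided Lipschitz property]
A mapping $F:\R^d\to\CC(\R^d)$ is {\sc $\ell$-relaxed one-sided Lipschitz}
if, given $x,x'\in\R^d$ and $y\in F(x)$, some $y'\in F(x')$ satisfies
$\langle y'-y,x'-x\rangle\le\ell\|x'-x\|^2$.
\end{definition}

Upper semicontinuity of $F$ means that, for each $x$ and $\delta>0$, the
inclusion $F(x')\subset B_\delta(F(x))$ holds for all $x'$ near $x$. For
$\ell<0$ we put, as in \cite{EMR},
\[
G_F(x,\bar y)=\bigcup_{y\in F(x)}
B\Big(x+\frac1{2\ell}(\bar y-y),\frac1{2|\ell|}\|\bar y-y\|\Big).
\]
The next statement combines \cite[Theorem~3.1]{BR15} and
\cite[Theorem~5]{EMR}.

\begin{theorem}{\rm(preimage formula)}\label{formula}
Let $F:\R^d\to\CC(\R^d)$ be upper semicontinuous and $\ell$-relaxed one-sided
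Lipschitz with $\ell<0$. Then every preimage is nonempty and compact, and
$F^{-1}(\bar y)=\bigcap_{x\in\R^d}G_F(x,\bar y)$.
\end{theorem}

Our object of study is the following quantity.

\begin{definition}[size of the preimage formula]
For $\eps>0$, let $M(F,\bar y,\eps)$ be the least cardinality of a set
$X\subset\R^d$ such that
\begin{equation}\label{accuracy}
\bigcap_{x\in X}G_F(x,\bar y)\subset B_\eps\big(F^{-1}(\bar y)\big).
\end{equation}
\end{definition}

The intersection in \eqref{accuracy} always contains $F^{-1}(\bar y)$, so
$\eps$ bounds the Hausdorff distance between the two sets.

We need two classical results on the mean width. The first is due to
Talagrand \cite[Theorem~2]{T}, and the second is Dudley's inequality
\cite[Chapter~8]{V}.

\begin{theorem}{\rm(estimates involving the mean width)}\label{gauss}
Let $A\subset\R^d$ be nonempty and compact.
\begin{itemize}
\item[\rm(i)] If $0\in A$, then $A$ lies in the closed convex hull of a
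sequence $(t_n)_{n\ge1}$ with $\|t_n\|\sqrt{\log(n+1)}\le Kw(A)$.
\item[\rm(ii)] We have $w(A)\le K\int_0^\infty\sqrt{\log N(A,r)}\,dr$.
\end{itemize}
\end{theorem}

Replacing $(F,\bar y,\ell)$ by $((F-\bar y)/|\ell|,0,-1)$ changes neither the
preimage nor the sets $G_F$. We may therefore assume $\ell=-1$ and $\bar y=0$
in all proofs. Expanding the inequality $\|z-x-y/2\|^2\le\|y/2\|^2$ then gives
\begin{equation}\label{member}
z\in G_F(x,0)\quad\Longleftrightarrow\quad
\sigma(F(x),z-x)\ge\|z-x\|^2.
\end{equation}

\section{Finite formula for preimages}\label{finite}

In the three lemmas of this section, $F:\R^d\to\CC(\R^d)$ is upper
semicontinuous and $(-1)$-relaxed one-sided Lipschitz, and $S=F^{-1}(0)$.

We will approach an unknown point $z$ by steps in directions supplied by the
images of $F$. These steps may lead far away from $S$, where we assume
nothing about the size of the images. The first lemma attaches to any point
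$c$ a test point near $S$ that can be used instead.

\begin{lemma}{\rm(test points near the preimage)}\label{test}
For every $c\in\R^d$ and $\delta>0$ there are $x\in\R^d$ and $a\in S$ with
\[
\|x-a\|\le\delta,\qquad F(x)\subset B_\delta(F(a)),\qquad
\sigma(F(x),c-x)\le0.
\]
\end{lemma}

\begin{proof}
The points $x$ that have the first two properties for some $a\in S$ form a
neighborhood of the compact set $S$. Choose $\rho>0$ so that this
neighborhood contains $B_\rho(S)$.

If $x\notin S$, separation gives a vector $v$ with $\sigma(F(x),v)<0$, and by
upper semicontinuity the same $v$ works near $x$. Since $\sigma(F(x),\cdot)$
is sublinear, a partition of unity followed by normalization yields a
continuous field $\nu$ of unit vectors on $\R^d\setminus S$ with
$\sigma(F(x),\nu(x))<0$.

Fix $y_0\in F(c)$ and $R>\|y_0\|$. The mapping
\[
x\mapsto c-R\min\{1,\dist(x,S)/\rho\}\,\nu(x),
\]
with value $c$ on $S$, is continuous and sends $B_R(c)$ into itself. By
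Brouwer's theorem it has a fixed point $x$, and this point satisfies
$\sigma(F(x),c-x)\le0$. Suppose that $\dist(x,S)\ge\rho$. Then $\|c-x\|=R$,
and the relaxed one-sided Lipschitz property provides $y\in F(x)$ with
\[
\langle y,c-x\rangle\ge R^2+\langle y_0,c-x\rangle\ge R^2-R\|y_0\|>0.
\]
This contradiction shows that $x\in B_\rho(S)$.
\end{proof}

The second lemma describes a single step. What matters is that the step size
does not depend on $z$.

\begin{lemma}{\rm(descent step)}\label{step}
Let $z,p,t\in\R^d$, $r,L>0$ and $\kappa,\Lambda\ge0$. Put
$u=\|z-p\|^2+r^2$ and assume that
\[
\Lambda u\le16\kappa^2,\qquad L\|t\|^2\le\kappa^2,\qquad
\langle t,z-p\rangle\ge u/4.
\]
Then $c=p+\frac{4L}{\Lambda+2L}\,t$ satisfies
$(\Lambda+L)(\|z-c\|^2+r^2)\le16\kappa^2$.
\end{lemma}

\begin{proof}
Expanding the square, we obtain
\[
\|z-c\|^2+r^2
\le\frac{\Lambda u}{\Lambda+2L}+\frac{16L\kappa^2}{(\Lambda+2L)^2}
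\le16\kappa^2\frac{\Lambda+3L}{(\Lambda+2L)^2}.
\]
It remains to note that $(\Lambda+L)(\Lambda+3L)\le(\Lambda+2L)^2$.
\end{proof}

We now collect the test points of all sufficiently short sequences of steps.

\begin{lemma}{\rm(construction of a finite set of test points)}\label{words}
Suppose that each $F(a)$, $a\in S$, lies in the closed convex hull of a
sequence $(t_n(a))_{n\ge1}$ with $\|t_n(a)\|^2\log(n+1)\le\kappa^2$. Then for
every $r>0$ there is a set $X\subset B_{r/4}(S)$ with
\[
|X|\le\exp(64\kappa^2/r^2)\qquad\text{and}\qquad
\bigcap_{x\in X}G_F(x,0)\subset B_r(X).
\]
\end{lemma}

\begin{proof}
Consider finite words $\omega$ in the letters $(i,n)$, where $i\in\{0,1\}$
and $n\ge1$. Give the letter $(i,n)$ the weight $L_n=\log(n+1)$, and let
$\Lambda_\omega$ be the total weight of $\omega$. We define points $c_\omega$
recursively, starting from $c_\emptyset=0$. Given $c_\omega$, choose
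$x_\omega$ and $a_\omega$ by Lemma~\ref{test} with $c=c_\omega$ and
$\delta=r/4$, and set
\[
p_{\omega,0}=c_\omega,\qquad p_{\omega,1}=x_\omega,\qquad
c_{\omega(i,n)}=p_{\omega,i}+\frac{4L_n}{\Lambda_\omega+2L_n}\,t_n(a_\omega).
\]
Put $\Lambda^*=16\kappa^2/r^2$ and
$X=\{x_\omega:\Lambda_\omega\le\Lambda^*\}$, so that $X\subset B_{r/4}(S)$.

Since $2\sum_{n\ge1}(n+1)^{-3}<1/2$, summation over the length of the words
gives $\sum_\omega e^{-3\Lambda_\omega}\le2$. If $\Lambda^*\ge\log2$, it
follows that $|X|\le2e^{3\Lambda^*}\le e^{4\Lambda^*}$. Otherwise only the
empty word contributes, and $|X|=1$. This proves the bound on $|X|$.

Suppose that some $z\in\bigcap_{x\in X}G_F(x,0)$ has $\dist(z,X)>r$. Call a
word $\omega$ {\em good} if
\[
\Lambda_\omega\big(\|z-c_\omega\|^2+r^2\big)\le16\kappa^2.
\]
The empty word is good. Good words have weight at most $\Lambda^*$ and hence
bounded length. We reach a contradiction by showing that every good word
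$\omega$ can be extended to a longer good word.

Write $x=x_\omega\in X$, and let $p=p_{\omega,i}$ be whichever of $c_\omega$
and $x$ is nearer to $z$. For either value of $i$ we have
$\sigma(F(x),p-x)\le0$. Subadditivity and \eqref{member} therefore give
\[
\sigma(F(x),z-p)\ge\sigma(F(x),z-x)\ge\|z-x\|^2.
\]
Using $F(x)\subset B_{r/4}(F(a_\omega))$, $\|z-p\|\le\|z-x\|$ and
$r<\|z-x\|$, we deduce that
\[
\sigma(F(a_\omega),z-p)\ge\tfrac34\|z-x\|^2>\tfrac14\big(\|z-p\|^2+r^2\big).
\]
Hence $\langle t_n(a_\omega),z-p\rangle\ge\frac14(\|z-p\|^2+r^2)$ for some
$n$. Since also $\|z-p\|\le\|z-c_\omega\|$, Lemma~\ref{step} applies with
$\Lambda=\Lambda_\omega$ and $L=L_n$. It shows that $\omega(i,n)$ is good.
\end{proof}

Two choices of the sequences $t_n(a)$ now give our main upper bounds.

\begin{theorem}{\rm(finite formula for preimages)}\label{main}
Let $F:\R^d\to\CC(\R^d)$ be upper semicontinuous and $\ell$-relaxed one-sided
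Lipschitz with $\ell<0$. Let $\bar y\in\R^d$, $S=F^{-1}(\bar y)$ and
$\eps>0$.
\begin{itemize}
\item[\rm(i)] If each $F(a)$, $a\in S$, has at most $m$ extreme points and
diameter at most $D$, then
\[
\max\big\{M(F,\bar y,\eps),N(S,\eps)\big\}\le(m+1)^{100D^2/(\ell\eps)^2}.
\]
\item[\rm(ii)] If $w(F(a))\le W$ for all $a\in S$, then
\[
\max\big\{M(F,\bar y,\eps),N(S,\eps)\big\}
\le\exp\big(KW^2/(\ell\eps)^2\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\ell=-1$ and $\bar y=0$, so that $0\in F(a)$ for $a\in S$. In case (i),
list the extreme points of $F(a)$ and continue the list with zeros. The
hypothesis of Lemma~\ref{words} then holds with $\kappa^2=D^2\log(m+1)$. In
case (ii) it holds with $\kappa=KW$ by Theorem~\ref{gauss}(i). Taking
$r=4\eps/5$, we get a set $X$ with $|X|\le\exp(100\kappa^2/\eps^2)$ and
\[
S\subset\bigcap_{x\in X}G_F(x,0)\subset B_r(X)\subset B_\eps(S).
\]
Thus $|X|$ bounds both $M(F,0,\eps)$ and $N(S,\eps)$.
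\end{proof}

Although the bounds involve only the images of points of $S$, they do not
follow from the relaxed one-sided Lipschitz inequality on $S$ alone.

\begin{example}
On the unit sphere of $\R^d$, put $F(a)=\co\{0,-2a\}$. For $y=-2\lambda a$
with $\lambda\in[0,1]$ and $y'=-2a'$ we have
\[
\langle y'-y,a'-a\rangle=-(1+\lambda)\|a'-a\|^2.
\]
So $F$ is $(-1)$-relaxed one-sided Lipschitz on the sphere, and all its
images are segments of length $2$ that contain $0$. Nevertheless, the
covering numbers of the sphere at radius $1/2$ grow exponentially with $d$.
\end{example}

\section{Optimality of the finite formula}\label{optimal}

To show that Theorem~\ref{main} is sharp, we prescribe a mapping on a large
tree and extend it to the whole space. The extension must not enlarge the
prescribed images, since that could create new extreme points. The first
lemma provides such an extension. It combines Minty's change of variables
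\cite{M} with the standard proof of Kirszbraun's theorem \cite{K}. Averaging
of extensions to obtain strict inequalities is used in a similar way by
Gu\'eritaud and Kassel \cite{GK}.

\begin{lemma}{\rm(extension without enlarging the images)}\label{extension}
Let $\Gamma\subset\R^d\times\R^d$ be nonempty and compact, with convex
sections $\Gamma(x)=\{y:(x,y)\in\Gamma\}$. Suppose that
$\langle y-y',x-x'\rangle<0$ for all $(x,y),(x',y')\in\Gamma$ with $x\ne x'$.
Then there is an upper semicontinuous $H:\R^d\to\CC(\R^d)$ such that
$H(x)=\Gamma(x)$ whenever $\Gamma(x)\ne\emptyset$, and
\[
\langle y-y',x-x'\rangle\le0\quad
\text{for all }x,x'\in\R^d,\ y\in H(x),\ y'\in H(x').
\]
\end{lemma}

\begin{proof}
On the compact set $P=\{x-y:(x,y)\in\Gamma\}$, put $\varphi(x-y)=x+y$. The
identity
\begin{equation}\label{minty}
\|(x+y)-(x'+y')\|^2-\|(x-y)-(x'-y')\|^2=4\langle y-y',x-x'\rangle
\end{equation}
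shows that $\varphi$ is well defined and nonexpansive, and that it preserves
the distance between two points only if they come from the same $x$.

Fix $p\notin P$, and let $u$ minimize
$\max_{p'\in P}\|u-\varphi(p')\|/\|p-p'\|$. We claim that the minimum is less
than $1$. Suppose it is not. By minimality, $u$ is a convex combination
$\sum_i\mu_i\varphi(p_i)$ with $\mu_i>0$ and with points $p_i$ at which the
maximum is attained. Then
\begin{align*}
\sum_i\mu_i\|p-p_i\|^2
&\le\sum_i\mu_i\|u-\varphi(p_i)\|^2
=\frac12\sum_{i,j}\mu_i\mu_j\|\varphi(p_i)-\varphi(p_j)\|^2\\
&\le\frac12\sum_{i,j}\mu_i\mu_j\|p_i-p_j\|^2
=\sum_i\mu_i\|p-p_i\|^2-\Big\|p-\sum_i\mu_ip_i\Big\|^2.
\end{align*}
Equality must hold throughout. Thus all $p_i$ come from the same $x$, and
$p=\sum_i\mu_ip_i$. Convexity of $\Gamma(x)$ gives $p\in P$, a contradiction.

By the claim, there is an open ball $U$ around $p$ such that
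$\|u-\varphi(p')\|<\|\tilde p-p'\|$ for all $\tilde p\in U$ and $p'\in P$.
Extend $\varphi$ by the value $u$ on $U$, then extend it nonexpansively to
$\R^d$ by Kirszbraun's theorem, and finally compose it with the projection
onto a fixed closed ball containing $\varphi(P)$. Countably many balls $U$
cover $\R^d\setminus P$. If $\varphi_1,\varphi_2,\dots$ are the corresponding
extensions, then $\Phi=\sum_{j\ge1}2^{-j}\varphi_j$ is a bounded nonexpansive
extension of $\varphi$ with
\begin{equation}\label{strict}
\|\Phi(p)-\Phi(p')\|<\|p-p'\|\quad\text{for all }p\notin P,\ p'\in P.
\end{equation}

Define $H(x)=\{y:x+y=\Phi(x-y)\}$. This is the fixed point set of a bounded
nonexpansive self-mapping of $\R^d$, so it belongs to $\CC(\R^d)$. The
mapping $H$ is locally bounded and has closed graph, hence it is upper
semicontinuous. The required inequality follows from \eqref{minty}, and
clearly $\Gamma(x)\subset H(x)$. Finally, let $y'\in\Gamma(x)$ and
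$y\in H(x)$. Then $\Phi$ preserves the distance between $x-y$ and $x-y'$, so
$x-y\in P$ by \eqref{strict}. Since $x+y=\varphi(x-y)$, we get
$(x,y)\in\Gamma$.
\end{proof}

The next lemma is the main construction.

\begin{lemma}{\rm(large preimages with few extreme points in the images)}
\label{tree}
For all integers $q\ge2$ and $k\ge1$ there are $d$ and an upper
semicontinuous $(-2)$-relaxed one-sided Lipschitz mapping
$F_0:\R^d\to\CC(\R^d)$ with the following properties.
\begin{itemize}
\item[\rm(a)] Each $F_0(x)$ with $x\in F_0^{-1}(0)$ has at most $2q+2$
extreme points and diameter at most $240k$.
\item[\rm(b)] The set $F_0^{-1}(0)$ contains $q^k$ points at mutual distances
greater than $2\sqrt k$.
\end{itemize}
\end{lemma}

\begin{proof}
{\em Step 1: the tree.} Take the rooted tree in which each vertex of depth
less than $2k$ has $q$ children and the vertices of depth $2k$ are leaves.
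Let $\R^d$ have two coordinates $\alpha_a,\beta_a$ for every vertex $a$.
Identify a vertex $v$ with the point of $\{0,1\}^d$ for which $\beta_a(v)=1$
exactly if $v$ is a proper descendant of $a$, and $\alpha_a(v)=1$ exactly if
$v=a$ or $\beta_a(v)=1$. Joining adjacent vertices by segments, we obtain a
copy $T\subset\R^d$ of the tree. Let $\varrho$ be the path metric on $T$ in
which every edge has length $1$. Along an edge exactly two coordinates
change, each by $1$. For $x,x'\in T$ and $\varrho=\varrho(x,x')$ this gives
\begin{equation}\label{euclid}
\|x-x'\|^2\le\|x-x'\|_1\|x-x'\|_\infty\le2\varrho\min\{1,\varrho\}.
\end{equation}

{\em Step 2: directions along the edges.} Let $e=(a,b)$ be a directed edge,
and let $x=(1-s)a+sb$ with $s\in[0,1]$. We define a vector $\xi_e(x)$ such
that for all vertices $v$,
\begin{equation}\label{xi}
\langle\xi_e(x),v-x\rangle=
\begin{cases}
1,&v\ne b\text{ lies on the side of }b,\\
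1-s,&v=b,\\
-s,&v=a,\\
-1,&v\ne a\text{ lies on the side of }a.
\end{cases}
\end{equation}
The sides are the two components left after deleting the edge. If $b$ is a
child of $a$, let $\xi_e(x)$ be the gradient of the affine function
\[
-1+(1-s)(\alpha_a-\beta_a)+(2-s)\alpha_b+s\beta_b,
\]
which has the values listed in \eqref{xi} and vanishes at $x$. For the
opposite direction put $\xi_{(b,a)}=-\xi_{(a,b)}$. Then $\xi_e$ is continuous
on $e$, and $\|\xi_e\|\le\sqrt6$.

Suppose that $e$ and $e'$ lie in this order on a simple directed path. Let
$x\in e$ and $x'\in e'$ have parameters $s$ and $s'$, where $s\le s'$ if
$e=e'$. From \eqref{xi} we obtain
\begin{equation}\label{symmetry}
\langle\xi_e(x),x'-x\rangle=\langle\xi_{e'}(x'),x'-x\rangle=\theta,
\end{equation}
where $\theta=s'-s$ if the edges coincide, $\theta=1-s+ss'$ if they are
consecutive, and $\theta=1$ otherwise. In the second case
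$\theta\ge\max\{1-s,s'\}$ and $\varrho(x,x')=1-s+s'$. Hence
$\theta\ge\frac12\min\{1,\varrho(x,x')\}$ in all cases, and \eqref{euclid}
yields
\begin{equation}\label{theta}
\|x-x'\|^2\le4\varrho(x,x')\,\theta.
\end{equation}

{\em Step 3: the mapping.} Given a leaf $z$, direct all edges towards $z$ and
put
\[
\Gamma_z(x)=\co\big\{12\varrho(x,z)\,\xi_e(x):e\ni x\big\},\qquad x\in T.
\]
The graph of $\Gamma_z$ is compact. Consider $y=12\varrho(x,z)\xi_e(x)$ and
$y'=12\varrho(x',z)\xi_{e'}(x')$. If $e$ and $e'$ lie on one directed path,
we may assume that they are ordered as in Step~2. Then \eqref{symmetry} gives
\[
\langle y-y',x'-x\rangle=12\big(\varrho(x,z)-\varrho(x',z)\big)\theta
=12\varrho(x,x')\theta.
\]
Otherwise the two edges point towards each other. Applying \eqref{symmetry}
with $e'$ reversed, we get
\[
\langle y-y',x'-x\rangle=12\big(\varrho(x,z)+\varrho(x',z)\big)\theta
\ge12\varrho(x,x')\theta.
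\]
By \eqref{theta}, and by passing to convex combinations, we have
$\langle y-y',x-x'\rangle\le-3\|x-x'\|^2$ on the whole graph of $\Gamma_z$.
Apply Lemma~\ref{extension} to the graph of $x\mapsto\Gamma_z(x)+2x$, and
subtract $2x$ again. This produces an upper semicontinuous mapping
$H_z:\R^d\to\CC(\R^d)$ that equals $\Gamma_z$ on $T$ and satisfies
\begin{equation}\label{strong}
\langle y-y',x-x'\rangle\le-2\|x-x'\|^2\quad
\text{for all }y\in H_z(x),\ y'\in H_z(x').
\end{equation}
Set $F_0(x)=\co\bigcup_zH_z(x)$, where $z$ runs over the finitely many
leaves. Then $F_0$ is upper semicontinuous and $(-2)$-relaxed one-sided
Lipschitz. Every leaf $z$ belongs to $F_0^{-1}(0)$, because $H_z(z)=\{0\}$.

{\em Step 4: the preimage lies in $T$.} Let $c\notin T$. We first find a
point $x\in T$ such that every $H_z(x)$ contains a vector $y_z$ with
$\langle y_z,c-x\rangle\le0$.

If $\langle\xi_e(x),c-x\rangle=0$ for some edge $e$ and some $x\in e$, this
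point will do, since every $H_z(x)$ contains a multiple of $\xi_e(x)$.
Otherwise we can direct each edge $e$ so that $\langle\xi_e(x),c-x\rangle>0$
for all $x\in e$. A finite directed tree has a vertex $x$ without outgoing
edges. For a leaf $z\ne x$, let $e$ be the first edge of the path from $x$ to
$z$, now directed away from $x$. Then $\langle\xi_e(x),c-x\rangle<0$, and we
take $y_z=12\varrho(x,z)\xi_e(x)$. For $z=x$ we take $y_z=0$.

By \eqref{strong}, every $y\in H_z(c)$ satisfies
\[
\langle y,c-x\rangle\le\langle y_z,c-x\rangle-2\|c-x\|^2<0.
\]
Since $x$ does not depend on $z$, we conclude that $0\notin F_0(c)$.

{\em Step 5: properties {\rm(a)} and {\rm(b)}.} For $x\in T$, the set
$F_0(x)$ is the convex hull of finitely many points on the lines
$\R\xi_e(x)$, $e\ni x$. There are at most $q+1$ such lines, and the points
have norm at most $12\cdot4k\cdot\sqrt6<120k$. This proves (a). For (b),
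choose one leaf below each of the $q^k$ vertices of depth $k$. Any two of
these leaves differ in at least $2(2k+1)$ coordinates.
\end{proof}

It remains to arrange that each of these distant solutions requires its own
point in the preimage formula.

\begin{theorem}{\rm(optimality of the finite formula)}\label{lower}
Let $\ell<0$, $m\ge6$, $D>0$ and $0<\eps\le10^{-3}D/|\ell|$. Then there are
$d$ and an upper semicontinuous mapping $F:\R^d\to\CC(\R^d)$, whose smallest
relaxed one-sided Lipschitz constant is $\ell$, such that the hypothesis of
Theorem~{\rm\ref{main}(i)} holds for $S=F^{-1}(0)$ and
\[
\min\big\{M(F,0,\eps),N(S,\eps)\big\}\ge(m+1)^{10^{-7}D^2/(\ell\eps)^2}.
\]
\end{theorem}

\begin{proof}
Let $\ell=-1$, $q=\lfloor m/2\rfloor-1\ge2$ and
$k=\lfloor10^{-6}D^2/\eps^2\rfloor\ge1$. Rescale the mapping of
Lemma~\ref{tree} to $F_1(x)=\lambda F_0(x/\lambda)$ with
$\lambda=4\eps/\sqrt k$. This mapping is still $(-2)$-relaxed one-sided
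Lipschitz. Its images on $F_1^{-1}(0)$ have at most $m$ extreme points and
diameter at most $960\eps\sqrt k\le D$. Moreover, $F_1^{-1}(0)$ contains a
set $A$ of $q^k$ points at mutual distances greater than $8\eps$. Add two
real variables and put
\[
F(x,s,t)=F_1(x)\times\{(-2s,-t)\}.
\]
The smallest constant of $F$ is $-1$, and $S=F_1^{-1}(0)\times\{(0,0)\}$. In
particular, $N(S,\eps)\ge q^k$.

Let $X$ satisfy \eqref{accuracy}, and let $a\in A$. The point $z=(a,2\eps,0)$
is at distance $2\eps$ from $S$, so $z\notin G_F(\hat x,0)$ for some
$\hat x=(x,s,t)\in X$. Put $\rho=(\|a-x\|^2+(2\eps-s)^2)^{1/2}$. Since
$0\in F_1(a)$, we have $\sigma(F_1(x),a-x)\ge2\|a-x\|^2$. Now \eqref{member}
gives
\[
\rho^2+t^2>\sigma(F(\hat x),z-\hat x)
\ge2\|a-x\|^2-2s(2\eps-s)+t^2\ge2\rho^2-4\eps\rho+t^2.
\]
Hence $\|a-x\|\le\rho<4\eps$. Different points $a\in A$ therefore require
different points of $X$, so $|X|\ge q^k$. Finally, $q^3\ge2q+4\ge m+1$ and
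$k/3\ge10^{-7}D^2/\eps^2$.
\end{proof}

For $m=6$ these mappings satisfy $w(F(a))\le6D/\sqrt{2\pi}<3D$ on $S$. Thus
the exponent in Theorem~\ref{main}(ii) is also optimal up to an absolute
factor.

\section{Mean width of preimages}\label{width}

We now turn to the analogue of \eqref{diam} for the mean width. The following
lemma shows that it cannot hold with an absolute constant. In the
construction, the widths at different scales add up in the preimage, while an
image is essentially only as wide as the widest single scale.

\begin{lemma}{\rm(wide preimages with narrow images)}\label{wide}
If $J\ge1$ is an integer and $d\ge2\cdot64^J$, then there is a Lipschitz
continuous $(-1)$-relaxed one-sided Lipschitz mapping $F:\R^d\to\CC(\R^d)$
with $w(F(x))\le4$ for all $x\in\R^d$ and $w(F^{-1}(0))\ge J/3$.
\end{lemma}

\begin{proof}
Put $r_j=8^{-j}$. Choose mutually orthogonal subspaces $E_1,\dots,E_J$ with
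$\dim E_j=64^j$, and let $g_j$ be the projection of the Gaussian vector $g$
onto $E_j$. Let $A_j$ be a maximal subset of the sphere of radius $r_j$ in
$E_j$ with mutual distances at least $r_j$. By maximality,
$\sigma(A_j,g)\ge r_j\|g_j\|/2$. Since $\E\|g_j\|\ge\sqrt{2/\pi}\,8^j$, we
get $w(A_j)\ge1/3$. Put $P_0=\{0\}$ and $P_j=A_1+\dots+A_j$. Distinct points
of $P_j$ are at distance at least $r_j$, and $w(P_J)\ge J/3$.

Let $\chi$ equal $1$ on $[0,\frac14]$, vanish on $[\frac12,\infty)$, and be
affine in between. For $z=a_1+\dots+a_J\in P_J$ with $a_j\in A_j$ and partial
sums $p_j\in P_j$, define
\[
f_z(x)=a_1+\sum_{j=1}^{J-1}\chi\big(\|x-p_j\|/r_j\big)\,a_{j+1}.
\]
We have $f_z(z)=z$, because $\|z-p_j\|\le r_j/7$. Furthermore,
\begin{equation}\label{nested}
B(p_{j+1},r_{j+1}/2)\subset B(p_j,3r_j/16),
\end{equation}
so the shells $r_j/4\le\|x-p_j\|\le r_j/2$ are pairwise disjoint. Near any
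point at most one term of $f_z$ is nonconstant, and hence $f_z$ is Lipschitz
with constant $4r_{j+1}/r_j=1/2$. It follows that
\[
F(x)=2\big(\co\{f_z(x):z\in P_J\}-x\big)
\]
is Lipschitz continuous and $(-1)$-relaxed one-sided Lipschitz, with
$P_J\subset F^{-1}(0)$.

It remains to bound $w(F(x))$. If $\|x\|\ge1/2$, then all cutoffs vanish, and
$w(F(x))=2w(A_1)\le2$. Let $\|x\|<1/2$, and let $I$ be the set of indices
$j\in\{0,\dots,J-1\}$ for which some $\pi_j\in P_j$ satisfies
$\|x-\pi_j\|<r_j/2$. Such a point $\pi_j$ is unique. Given $z$, take the
largest $j\le J-1$ with $\|x-p_j\|<r_j/2$. Then $p_j=\pi_j$, and
\eqref{nested} shows that $f_z(x)=\pi_j+\tau a_{j+1}$ with $\tau\in[0,1]$.
Therefore
\begin{align*}
\tfrac12\sigma(F(x),g)
&\le\max_{j\in I}\big(\langle\pi_j-x,g\rangle+r_{j+1}\|g_{j+1}\|\big)\\
&\le1+\sum_{j\in I}|\langle\pi_j-x,g\rangle|
+\sum_{j=1}^J\big|r_j^2\|g_j\|^2-1\big|.
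\end{align*}
The variable $r_j^2\|g_j\|^2$ has mean $1$ and variance $2r_j^2$. Taking
expectations gives $\frac12w(F(x))\le1+\frac47+\frac{\sqrt2}7<2$.
\end{proof}

Theorem~\ref{main} supplies the matching upper bound.

\begin{theorem}{\rm(mean width of preimages)}\label{meanwidth}
Let $F:\R^d\to\CC(\R^d)$ be upper semicontinuous and $\ell$-relaxed one-sided
Lipschitz with $\ell<0$. Then for every $\bar y\in\R^d$,
\[
w\big(F^{-1}(\bar y)\big)\le\frac{K\log(d+1)}{|\ell|}
\sup_{a\in F^{-1}(\bar y)}w(F(a)).
\]
The factor $\log(d+1)$ cannot be replaced by one of smaller order, even for
Lipschitz continuous mappings.
\end{theorem}

\begin{proof}
Let $\ell=-1$, $\bar y=0$ and $S=F^{-1}(0)$, and denote the supremum by $W$.
For any $a\in S$ we have $S\subset G_F(a,0)\subset B_{3W}(a)$, so we may
assume that $W>0$. A volume comparison gives $N(S,r)\le(1+6W/r)^d$, while
Theorem~\ref{main}(ii) gives $\log N(S,r)\le KW^2/r^2$. By
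Theorem~\ref{gauss}(ii),
\[
w(S)\le K\int_0^{W/d}\sqrt{\frac{6dW}r}\,dr+K\int_{W/d}^{3W}\frac Wr\,dr
\le KW\log(d+1).
\]
The last assertion follows from Lemma~\ref{wide} with
$J=\lfloor\log_{64}(d/2)\rfloor$.
\end{proof}

\section{Conclusions}\label{conc}

The preimage formula of \cite{EMR} can be truncated to a number of points
that depends only on $|\ell|\eps$ and on the images of the solutions. In the
worst case over all dimensions and for small $\eps$, the logarithm of this
number has order $D^2(\ell\eps)^{-2}\log m$ for polytopes with at most $m$
extreme points, where $m\ge6$, and order $W^2(\ell\eps)^{-2}$ for general
images. The same orders govern the covering numbers of preimages.

Several questions remain. Our test points come from a fixed point theorem, so
Theorem~\ref{main} bounds the size of the formula and not the number of
evaluations of $F$ needed to find it. The dimension in Theorem~\ref{lower}
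grows as $\eps\to0$, and we have not determined the optimal rate in a fixed
dimension or for $m\le5$. Finally, Lemma~\ref{tree} controls the extreme
points of the images only on the preimage. We do not know whether the bounds
become polynomial in $1/\eps$, uniformly in $d$, when {\em all} images of $F$
have at most $m$ extreme points.

\begin{thebibliography}{99}

\bibitem{D96} Donchev, T.: Qualitative properties of a class of differential
inclusions. Glas. Mat. Ser. III 31(51), 269--276 (1996)

\bibitem{D02} Donchev, T.: Properties of one-sided Lipschitz multivalued
maps. Nonlinear Anal. 49, 13--20 (2002)

\bibitem{D04} Donchev, T.: Surjectivity and fixed points of relaxed
dissipative multifunctions: Differential inclusions approach. J. Math. Anal.
Appl. 299, 525--533 (2004)

\bibitem{BR10} Beyn, W.-J., Rieger, J.: The implicit Euler scheme for
one-sided Lipschitz differential inclusions. Discrete Contin. Dyn. Syst. B
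14, 409--428 (2010)

\bibitem{BR15} Beyn, W.-J., Rieger, J.: An iterative method for solving
relaxed one-sided Lipschitz algebraic inclusions. J. Optim. Theory Appl. 164,
154--172 (2015)

\bibitem{RW} Rieger, J., Weth, T.: Localized solvability of relaxed one-sided
Lipschitz inclusions in Hilbert spaces. SIAM J. Optim. 26, 227--246 (2016).
Numbering as in arXiv:1501.00380

\bibitem{EMR} Eberhard, A.S., Mordukhovich, B.S., Rieger, J.: Explicit
formula for preimages of relaxed one-sided Lipschitz mappings with negative
Lipschitz constants. arXiv:1902.01498 (2019)

\bibitem{V} Vershynin, R.: High-dimensional probability. Cambridge University
Press, Cambridge (2018)

\bibitem{N} Novikoff, A.B.J.: On convergence proofs on perceptrons. Proc.
Sympos. Math. Theory of Automata 12, 615--622 (1962)

\bibitem{P} Pisier, G.: Remarques sur un r\'esultat non publi\'e de
B.~Maurey. S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. No.~5.
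\'Ecole Polytechnique, Palaiseau (1981)

\bibitem{J} Jones, L.K.: A simple lemma on greedy approximation in Hilbert
space and convergence rates for projection pursuit regression and neural
network training. Ann. Statist. 20, 608--613 (1992)

\bibitem{T} Talagrand, M.: Regularity of Gaussian processes. Acta Math. 159,
99--149 (1987)

\bibitem{NY} Nemirovsky, A.S., Yudin, D.B.: Problem complexity and method
efficiency in optimization. Wiley, New York (1983)

\bibitem{K} Kirszbraun, M.D.: \"Uber die zusammenziehende und Lipschitzsche
Transformationen. Fund. Math. 22, 77--108 (1934)

\bibitem{M} Minty, G.J.: Monotone (nonlinear) operators in Hilbert space.
Duke Math. J. 29, 341--346 (1962)

\bibitem{GK} Gu\'eritaud, F., Kassel, F.: Maximally stretched laminations on
geometrically finite hyperbolic manifolds. Geom. Topol. 21, 693--840 (2017)

\end{thebibliography}

\end{document}
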